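\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{An $O(\log^{3/2}n)$-competitive randomized algorithm for the $k$-server problem on $n$ equally spaced points of a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $O(\log^{3/2}n)$-competitive randomized algorithm for the $k$-server problem on $n$ equally spaced points of a line, for every $k$. When $k=n^{\Omega(1)}$, this improves the bound $O(\log^2k)$, which is the best possible for general metric spaces. On the same space we obtain the ratio $O(\log^{3/2}n)$ for the hard $k$-taxi problem, and $O(\log n)$ for the server problem if the algorithm has twice as many servers as the optimum or if servers are bought at a fixed price. On grids of side $n$ and any fixed dimension we obtain $O(\log^{3/2}n)$ for the fractional $k$-server problem and for randomized metrical task systems. The algorithm uses no tree embedding. It averages the demands of the points along a random system of rising prices.
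\end{abstract}

\noindent\textbf{Keywords:} $k$-server, online, randomized, line, grids, demand.

\section{Introduction}

In the $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS}, $k$ servers stand in a metric space, and points of the space are requested one after the other. A server must reach each requested point before the next request is revealed. The cost is the total distance travelled. We write $\opt(\varrho)$ for the least cost of serving a sequence $\varrho$ that is known in advance.

\begin{defin}
A randomized online algorithm $R$ is $\gamma$-competitive if for every initial configuration there is a constant $I$ such that
$$\E[\cost(R(\varrho))]\le\gamma\cdot\opt(\varrho)+I$$
for every sequence $\varrho$ fixed independently of the random choices of $R$.
\end{defin}

The best deterministic ratio lies between $k$ and $2k-1$ \cite{MMS,KP}, and a recent preprint shows that it is $k$ \cite{CKZ}. Randomized algorithms usually divide the space into blocks and decide how many servers each block receives. In this way Csaba and Lodha \cite{CL} obtained the ratio $O(n^{2/3}\log n)$ on $n$ equally spaced points of a line, and Bartal and Mendel \cite{BM} treated grids and other graphs of bounded growth. Nagy-Gy\"orgy \cite{NG} made the method recursive, losing a factor $O(\log k)$ at each level of a hierarchically well-separated tree (HST). Her algorithm follows the \emph{demand} of each block, which is the number of servers that the block would buy at a fixed price. She asked whether the loss per level is necessary and whether demands are monotone, and she pointed to the model in which servers really are bought \cite{CINSW}.

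Polylogarithmic ratios came later \cite{BBMN,BCLLM}. A recent preprint of OpenAI \cite{OAI} gives $O(\log^2k)$ on every metric space. This matches the lower bound of Bubeck, Coester and Rabani \cite{BCR} for certain spaces of $k+1$ points. As far as we know, $O(\log^2k)$ is also the best established bound on the line, even for $k+1$ equally spaced points.\footnote{The preprint \cite{Ch} announces $O(\log k)$ on the line. To our knowledge this claim has not been confirmed.} All these polylogarithmic bounds pass through HSTs. A separate analysis of the embedding and of the tree algorithm cannot do better on $k+1$ equally spaced points, since each of the two loses $\Omega(\log k)$; see \cite{BCR}.

In this paper we return to the line and to demands, and prove the following.
\begin{enumerate}
\item On $n$ equally spaced points of a line there is an $O(\log^{3/2}n)$-competitive randomized $k$-server algorithm for every $k$ (Corollary~\ref{line}). This is $o(\log^2k)$ whenever $\log k=\omega(\log^{3/4}n)$, and it is $O(\log^{3/2}k)$ when $k=n^{\Omega(1)}$.
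\item The same bound holds on this space for the hard $k$-taxi problem \cite{CK}. The general result of \cite{GKP} gives $O(\log^3n\log^2(nk))$ here.
\item On this space the ratio is $O(\log n)$ if $2k$ online servers compete with $k$ offline servers, and also if servers are bought at a fixed price (Corollaries~\ref{double} and~\ref{buy}). With $2k$ servers, the tree algorithm of \cite{BGMN} gives $O(\log^2n)$ after an embedding.
\item On the grid $\{1,\dots,n\}^d$ with $d$ fixed, the ratio $O(\log^{3/2}n)$ is achievable for the fractional $k$-server problem and for randomized metrical task systems (Theorem~\ref{main} and Corollary~\ref{mts}). For task systems the general bound is $O(\log^2n)$ \cite{BCLL}.
\end{enumerate}

All four results come from one algorithm for a convex allocation problem. We give every point its own price, and hold at each point its average demand over random prices. The prices must form a Lipschitz function. If they are a sum of random bumps of slope $a$ on $L\approx\log n$ scales, the ratio is about $L/a$. The slopes add up to $aL$ at the worst points, which suggests $a\approx1/L$ and the ratio $L^2$.

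We get further by letting the prices rise during an auxiliary time, and by weighting the demand of a point with the rate at which its price rises. The bumps now travel like waves. Their first-order effects on the quantity
$$\text{rate}+\tfrac12\,\text{slope}^2$$
cancel, and the rate stays positive. The slope therefore remains bounded even for $a\approx1/\sqrt L$. Each scale adds $O(\sqrt L)$ to the ratio.

Several ingredients are borrowed. Averaging the gradient of the conjugate work function over the dual ball, and bounding the movement through integration by parts and a telescoping sum, is Sellke's method for chasing convex bodies \cite{Se}. The monotonicity of demand that we use is a form of the quasiconvexity of \cite{KP}, which was applied to allocation in \cite{CMP}. Integrating partial derivatives along an increasing path is the path method of cost sharing \cite{AS,Fr}. Adding waves scale by scale goes back to Nash \cite{Na}, and selecting their velocities by cutoff functions is a device of De Lellis and Sz\'ekelyhidi \cite{DS}. We prove everything that we need from these ideas.

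\section{Notation}

Let $X\subset\R^d$ be a finite set whose nonzero Euclidean distances lie in $[1,n]$, where $n\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. We write $\Lip(\gamma)$ for the set of $\gamma$-Lipschitz functions $X\to\R$. This set is closed under the pointwise minimum $\wedge$ and maximum $\vee$. The indicator of a point $r$ is $e_r$.

An \emph{allocation} is a vector $x\in[0,\infty)^X$ with sum $k$. The least cost of transporting $x$ to $y$ is denoted by $\|x-y\|$. Clearly $\langle g,x-y\rangle\le\|x-y\|$ for $g\in\Lip(1)$.

\begin{defin}
In the \emph{allocation problem} an initial allocation $x_0$ is given. The $i$th request consists of a point $r_i$ and a convex, nonincreasing, lower semicontinuous function $c_i:[0,k]\to[0,\infty]$ with $c_i(k)<\infty$. The algorithm moves to an allocation $x_i$, pays for the transport, and pays the service cost $c_i(x_i(r_i))$.

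A \emph{server request} has $c_i=\infty$ on $[0,1)$ and $c_i=0$ on $[1,k]$. It may also name a destination $r_i'$. In that case one unit is carried from $r_i$ to $r_i'$ after the service, free of charge. For all other requests we put $r_i'=r_i$.
\end{defin}

Without destinations this is the metric allocation problem of Bansal and Coester \cite{BC}, with one point per request. Server requests give the fractional $k$-server problem, and with destinations they give the fractional hard $k$-taxi problem.

For $\pi\ge0$ let $c_i^*(\pi)=\min_{0\le z\le k}(c_i(z)+\pi z)$. This function is finite, nonnegative, concave and nondecreasing. Since $c_i$ is nonincreasing, convex duality gives
\begin{equation}\label{fenchel}
c_i(z)=\sup_{\pi\ge0}\big(c_i^*(\pi)-\pi z\big)\qquad(0\le z\le k).
\end{equation}
For a price vector $g\in\R^X$ define $W_0(g)=\langle g,x_0\rangle$ and
\begin{align}
V_i(g)&=\sup\big\{W_{i-1}(p)+c_i^*\big(g(r_i)-p(r_i)\big):\ p\in\Lip(1),\ p\le g\big\},\label{rec}\\
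W_i(g)&=V_i(g)+g(r_i')-g(r_i).\nonumber
\end{align}
One may think of $W_i(g)$ as the optimal cost of the first $i$ requests, when every unit that ends at $u$ is charged $g(u)$. We use only the recursion.

Fix a random vector $\zeta$ with a smooth density supported in $[0,1/4]^X$, and note that $\zeta\in\Lip(1/4)$. For a continuous function $F$ on $\R^X$, let $\bar F(g)=\E F(g+\zeta)$. This is a smooth function of $g$.

\begin{defin}
The \emph{demand} of the point $u$ at the $i$th request under the prices $g$ is
$$D_i(g,u)=\partial_u\bar V_i(g).$$
The \emph{increment} of the $i$th request is $h_i=\bar V_i-\bar W_{i-1}$.
\end{defin}

\begin{lemma}\label{demand}
The following hold for every $i$.
\begin{enumerate}
\item[(a)] The functions $V_i$ and $W_i$ are finite, concave and nondecreasing. They are supermodular, that is, they satisfy $F(g\wedge g')+F(g\vee g')\ge F(g)+F(g')$. Adding a constant $\gamma$ to $g$ adds $k\gamma$ to their values.
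\item[(b)] If $g\in\Lip(3/4)$, then $0\le c_i(D_i(g,r_i))\le h_i(g)\le c_i(0)$.
\item[(c)] If $g,g'\in\Lip(3/4)$, $g\le g'$ and $g(r_i)=g'(r_i)$, then $h_i(g)\ge h_i(g')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_i$.

(a) We use induction, starting from the linear function $W_0$. Since $p\le p(r)+n$ and $c_i^*(\pi)\le c_i(k)+k\pi$, every term in (\ref{rec}) is at most $W_{i-1}(0)+kn+c_i(k)+kg(r)$. So $V_i$ is finite. Concavity, monotonicity and the rule for constants follow directly from (\ref{rec}).

If $p,p'$ are admissible for $g,g'$, then $p\wedge p'$ and $p\vee p'$ are admissible for $g\wedge g'$ and $g\vee g'$. The two new arguments of $c_i^*$ lie between the two old ones and have the same sum. As $c_i^*$ is concave and $W_{i-1}$ is supermodular, $V_i$ is supermodular.

For $W_i$ only monotonicity needs checking, and only when $r_i'\ne r$. Then $c_i^*(\pi)=\pi$, so $V_i(g)-g(r)$ is the supremum of $W_{i-1}(p)-p(r)$ over a set that grows with $g$.

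(b) By (a), the vector $D_i(g,\cdot)$ is an allocation. For $g\in\Lip(1)$ and $\pi\ge0$, the choice $p=g$ gives $V_i(g+\pi e_r)\ge W_{i-1}(g)+c_i^*(\pi)$. Averaging over $\zeta$ and using concavity, we get for $g\in\Lip(3/4)$
$$\bar W_{i-1}(g)+c_i^*(\pi)\le\bar V_i(g+\pi e_r)\le\bar V_i(g)+\pi D_i(g,r).$$
Now (\ref{fenchel}) gives the middle inequality. The last one holds because $W_{i-1}$ is nondecreasing and $c_i^*\le c_i(0)$.

(c) It suffices to prove the claim for $V_i-W_{i-1}$ on $\Lip(1)$. If $p$ is admissible for $g'$, then $p\wedge g$ is admissible for $g$ and has the same value at $r$ as $p$. By (a),
$$W_{i-1}(p\wedge g)-W_{i-1}(g)\ge W_{i-1}(p)-W_{i-1}(p\vee g)\ge W_{i-1}(p)-W_{i-1}(g').$$
Add $c_i^*(g(r)-p(r))$ to both sides and take the supremum over $p$.
\end{proof}

Part (c) implies that a request never raises the demand of another point:
\begin{equation}\label{sign}
\partial_vh_i(g)\le0\qquad\text{for }v\ne r_i\text{ and }g\in\Lip(1/2).
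\end{equation}
This is the counterpart, for price vectors, of the monotonicity asked about in \cite{NG}.

\section{Algorithm M}

The algorithm uses a random smooth function $G(u,\tau)$ on $\R^d\times\R$ that does not depend on the requests. The variable $\tau$ is an auxiliary time, unrelated to the arrival of requests. For functions of $(u,\tau)$ we write $\nabla$ for the gradient in $u$ and $D=(\nabla,\partial_\tau)$. The function, constructed in Section~\ref{prices}, has these properties:
\begin{enumerate}
\item[(P1)] $|G(u,\tau)-\tau|$ is bounded by a deterministic constant;
\item[(P2)] $|\nabla G|\le2$ and $0<\partial_\tau G\le2$;
\item[(P3)] for every $\sigma\in\R$, the function $G(u,\tau+\sigma)-\sigma$ has the same law as $G$.
\end{enumerate}

\subsection{The Algorithm}

From now on the \emph{prices} $g$ and the \emph{weights} $\chi$ are the random vectors
$$g(u)=G(u,0)/8,\qquad\chi(u)=\partial_\tau G(u,0)\qquad(u\in X).$$
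Thus $g\in\Lip(1/4)$ and $0<\chi\le2$.

\begin{quote}
\textbf{Algorithm M.} Serve the $i$th request from the allocation
$$x_i(u)=\E\big[\chi(u)\,D_i(g,u)\big]\qquad(u\in X).$$
\end{quote}

This is a deterministic online rule. Different points use different weights, so we have to check that the total mass is right.

\begin{lemma}\label{mass}
We have $\E\chi(u)=1$ for every $u$, and every $x_i$ is an allocation. The move made to serve the $i$th request changes the mass at $u$ by $\E[\chi(u)\partial_uh_i(g)]$.
\end{lemma}

\begin{proof}
Let $F$ be a smooth function on $\R^X$ with bounded gradient, which grows by $\kappa\gamma$ when a constant $\gamma$ is added to its argument. Put $f(\tau)=F(G(\cdot,\tau)/8)$. By (P1) and (P3), $\E f(1)-\E f(0)=\kappa/8$, and the law of $f'(\tau)$ does not depend on $\tau$. Hence $\E f'(0)=\kappa/8$, that is,
$$\E\sum_{u\in X}\chi(u)\,\partial_uF(g)=\kappa.$$
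Taking a coordinate function for $F$ gives $\E\chi(u)=1$. Taking $F=\bar V_i$ gives $\sum_ux_i(u)=k$, and $x_i\ge0$ is clear.

Since $\E\chi(u)=1$, the mass at $u$ just before request $i$ is $\E[\chi(u)\partial_u\bar W_{i-1}(g)]$. This holds for $i=1$, and for $i>1$ it includes the free carriage of the preceding request. The last claim follows.
\end{proof}

\begin{thm}\label{main}
Let $d$ be fixed, and let $X\subset\R^d$ be a finite set with nonzero distances in $[1,n]$. For every $k$ and every request sequence $\varrho$ of the allocation problem, the cost of Algorithm M is at most $O(\log^{3/2}n)\cdot\opt(\varrho)$.
\end{thm}

We first construct $G$. Then we bound the cost of a request in terms of its increment, and the sum of the increments in terms of the optimal cost.

\subsection{The prices}\label{prices}

We use three constants that depend only on $d$. They are chosen in this order: $K\ge1$ in Lemma~\ref{transport}, then a large $b\ge2$ in Lemma~\ref{sens}, and finally a small $\eps>0$. Up to the end of Lemma~\ref{cone}, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\eps$. In this subsection they do not depend on $b$ either.

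Let $s_\ell=nb^{-\ell}$, let $L=O(\log n)$ be the least integer with $5Ks_L\le1$, and put
$$a=\eps/\sqrt L.$$
Fix a smooth function $B:\R^{d+1}\to[0,1]$ that equals $1$ on $[-3/4,3/4]^{d+1}$ and has compact support in $(-1,1)^{d+1}$.

A \emph{type} is a pair $\Gamma^*=(S^*,\chi^*)$ with $\chi^*\in e^{a\Z}$ and $S^*\in a\chi^*\Z^d$. Types are the approximate values of $DG$. To a type and a \emph{level} $\ell\in\{1,\dots,L\}$ we assign the invertible linear map
$$A(u,\theta)=\Big(\frac{u-tS^*}{s_\ell},\ \frac{at}{s_\ell}\Big),\qquad\text{where }t=\frac{\theta-S^*\cdot u}{\chi^*}.$$
Here $\theta$ stands for a value of $G$. If $DG$ were equal to $\Gamma^*$, then $t$ would be the time $\tau$ up to a constant.

For every level and type choose an independent uniform offset $\omega\in[0,1)^{d+1}$. Each point of $A^{-1}(\omega+\Z^{d+1})$ is the \emph{centre} $z_P=(u_P,\theta_P)$ of a \emph{packet} $P$. We denote the type of $P$ by $\Gamma_P=(S_P,\chi_P)$ and its map by $A_P$. Its \emph{profile} is
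$$N_P(z)=a\,s_\ell\,\chi_P\,B\big(A_P(z-z_P)\big).$$
So a packet is a bump of width about $s_\ell$ that travels with velocity $S_P$ for a time of about $s_\ell/a$. Every packet has an independent \emph{amplitude} $\xi_P\in[0,\eps]$, where $\xi_P/\eps$ has density $30y^2(1-y)^2$.

Let $G_0(u,\tau)=\tau$. Given $G_{\ell-1}$ and a packet $P$ of level $\ell$, define $w_P=(u_P,\tau_P)$ by the equation $G_{\ell-1}(w_P)=\theta_P$. Put
$$\varphi_P=B\Big(\frac{DG_{\ell-1}(w_P)-\Gamma_P}{a\chi_P}\Big),\qquad\lambda_P=\varphi_P\,\xi_P,$$
and, summing over the packets of level $\ell$,
\begin{equation}\label{comp}
\Phi_\ell(u,\theta)=\theta+\sum_P\lambda_PN_P(u,\theta),\qquad G_\ell(u,\tau)=\Phi_\ell\big(u,G_{\ell-1}(u,\tau)\big).
\end{equation}
Finally, let $G=G_L$.

A packet $P$ of level $\ell$ is \emph{active} if $\|DG_{\ell-1}(w_P)-\Gamma_P\|_\infty\le a\chi_P$. Only active packets contribute to (\ref{comp}). It \emph{covers} the point $w=(u,\tau)$ if it is active and
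$$\big\|A_P\big((u,G_{\ell-1}(w))-z_P\big)\big\|_\infty\le1.$$

Write $DG_\ell=(S_\ell,\chi_\ell)$ and $H_\ell=\chi_\ell+|S_\ell|^2/2$. We shall prove by induction that $G_\ell$ is smooth, that $G_\ell-\tau$ is bounded, and that everywhere
\begin{equation}\label{inv}
\chi_\ell\ge2^{-\ell},\quad H_\ell\le1+\frac\ell L,\quad|D^2G_\ell|\le\frac{\sqrt\eps\,a\chi_\ell}{s_\ell},\quad|DH_\ell|\le\frac{\sqrt\eps\,a^2\chi_\ell}{s_\ell}.
\end{equation}
Call $G_\ell$ \emph{regular} if all this holds. Clearly $G_0$ is regular.

A regular $G_\ell$ has $\chi_\ell\le2$ and $|S_\ell|\le2$, and $(u,\tau)\mapsto(u,G_\ell(u,\tau))$ is a diffeomorphism of $\R^{d+1}$. So the points $w_P$ of the next level are well defined. Moreover, the active types belong to a deterministic finite set, so the sum in (\ref{comp}) is locally finite.

The first lemma says that the gradient hardly changes along a packet, although the packet is long.

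\begin{lemma}\label{transport}
Let $G_{\ell-1}$ be regular, and let $A$ belong to the level $\ell$ and the type $\Gamma^*$. For $m=0,1$ let $w_m=(u_m,\tau_m)$ and $z_m=(u_m,G_{\ell-1}(w_m))$. Suppose that
$$\|DG_{\ell-1}(w_0)-\Gamma^*\|_\infty\le a\chi^*,\qquad\|A(z_1-z_0)\|_\infty\le1.$$
Then $\|DG_{\ell-1}(w_1)-DG_{\ell-1}(w_0)\|_\infty\le a\chi^*/10$, and
$$|\tau_1-\tau_0|\le Ks_\ell/a,\qquad|u_1-u_0-(\tau_1-\tau_0)S^*|\le Ks_\ell.$$
\end{lemma}

\begin{proof}
We omit the index $\ell-1$ and write $s=s_\ell$. The assumption gives $\chi^*\le3$ and $|S^*|\le3$. Traverse the segment from $z_0$ to $z_1$ with a parameter in $[0,1]$, and pull it back to a curve $(u,\tau)$ from $w_0$ to $w_1$. Dots denote derivatives along this curve. If $t$ is the $t$-coordinate of $z_1-z_0$, then
$$|t|\le s/a,\qquad\dot u=tS^*+O(s),\qquad\chi^*t=(S-S^*)\cdot\dot u+\chi\dot\tau.$$
As long as $\|DG-\Gamma^*\|_\infty\le2a\chi^*$, it follows that
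\begin{equation}\label{dots}
\dot\tau=t+O(s),\qquad\dot u-\dot\tau S^*=O(s),\qquad\dot u-\dot\tau S=O(s).
\end{equation}
By the symmetry of second derivatives, $(\partial_\tau+S\cdot\nabla)DG=DH$. So by (\ref{inv}), the derivative of $DG$ along the curve is
$$\dot\tau\,DH+\big((\dot u-\dot\tau S)\cdot\nabla\big)DG=O(\sqrt\eps\,a\chi^*).$$
For small $\eps$ this has norm at most $a\chi^*/10$. By continuity, the condition $\|DG-\Gamma^*\|_\infty\le2a\chi^*$ then holds on the whole curve, and the first claim follows. Integrating (\ref{dots}) gives the other two, with a constant $K$ that depends only on $d$.
\end{proof}

For regular $G_{\ell-1}$, the lemma has three consequences for the packets of level $\ell$.
\begin{enumerate}
\item[(C1)] If $P$ covers $w=(u,\tau)$, then $\|DG_{\ell-1}(w)-\Gamma_P\|_\infty\le2a\chi_P$, and
$$|\tau-\tau_P|\le Ks_\ell/a,\qquad|u-u_P-(\tau-\tau_P)S_P|\le Ks_\ell.$$
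\item[(C2)] Every point is covered by $O(1)$ packets. Indeed, (C1) leaves $O(1)$ types, and each type has at most $3^{d+1}$ suitable centres.
\item[(C3)] Every point $w$ is covered by a packet $P$ with $\varphi_P=1$ and $B(A_P(z-z_P))=1$, where $z=(u,G_{\ell-1}(w))$. To see this, choose a type with $\|DG_{\ell-1}(w)-\Gamma^*\|_\infty\le0.6\,a\chi^*$ and a centre with $\|A(z-z_P)\|_\infty\le1/2$. Then apply the lemma with $w_0=w$ and $w_1=w_P$.
\end{enumerate}

For a packet $P$ of level $\ell$ put $m_P(u,\tau)=N_P(u,G_{\ell-1}(u,\tau))$.

\begin{lemma}\label{regular}
Every $G_\ell$ is regular, and $G$ satisfies (P1)--(P3). Furthermore,
\begin{equation}\label{step}
DG_\ell-DG_{\ell-1}=O(\eps a\chi_{\ell-1}),
\end{equation}
and every active packet $P$ of level $\ell$ satisfies
\begin{equation}\label{small}
m_P=O(as_\ell\chi_{\ell-1}),\qquad Dm_P=O(a\chi_{\ell-1}).
\end{equation}
\end{lemma}

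\begin{proof}
Suppose that $G_{\ell-1}$ is regular. Write $s=s_\ell$, $S=S_{\ell-1}$, $\chi=\chi_{\ell-1}$ and $\cT=\partial_\tau+S\cdot\nabla$. For an active packet $P$ we have $m_P=as\chi_PB(Y)$, where $Y=(y/s,\,at/s)$ and
$$t=\frac{G_{\ell-1}-\theta_P-S_P\cdot(u-u_P)}{\chi_P},\qquad y=u-u_P-tS_P.$$
The function $m_P$ and its derivatives vanish at the points that $P$ does not cover. At the covered points, (C1) and (\ref{inv}) give
$$Dt=(0,1)+O(a),\qquad D^2t=O(a/s),\qquad DS=O(a/s).$$
Hence $\cT t=1+O(a)$ and $\cT y=S-S_P\cT t=O(a)$, and the derivatives of $\cT t$ and $\cT y$ are $O(a/s)$. Therefore
$$DY=O(1/s),\quad D^2Y=O(1/s^2),\quad\cT Y=O(a/s),\quad D\cT Y=O(a/s^2).$$
The chain rule now gives (\ref{small}), and also
$$D^2m_P=O(a\chi/s),\qquad\cT m_P=O(a^2\chi),\qquad D\cT m_P=O(a^2\chi/s).$$
By (C2), the smooth function $U=G_\ell-G_{\ell-1}=\sum_P\lambda_Pm_P$ satisfies the same five estimates with an extra factor $\eps$. This proves (\ref{step}), the boundedness of $G_\ell-\tau$, and $\chi_\ell=(1+O(\eps a))\chi\ge2^{-\ell}$.

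The essential identity is
$$H_\ell-H_{\ell-1}=\cT U+|\nabla U|^2/2.$$
Its right-hand side is $O(\eps a^2\chi)$, which is at most $1/L$, and its derivative is $O(\eps a^2\chi/s)$. Consequently
$$|DH_\ell|\le\Big(\frac{\sqrt\eps}b+O(\eps)\Big)\frac{a^2\chi}s,\qquad|D^2G_\ell|\le\Big(\frac{\sqrt\eps}b+O(\eps)\Big)\frac{a\chi}s.$$
As $b\ge2$ and $\eps$ is small, $G_\ell$ is regular. This gives (P1) and (P2).

Finally, subtract $\sigma$ from the coordinate $\theta_P$ of every centre. The offsets are uniform and the amplitudes are independent and identically distributed, so the law of the system of packets does not change. By induction on $\ell$, the function $G_\ell(u,\tau)$ turns into $G_\ell(u,\tau+\sigma)-\sigma$. This is (P3).
\end{proof}

All the estimates above hold for every choice of the offsets and amplitudes. For fixed offsets, each value $G(w)$ is a smooth function of finitely many amplitudes. We next compute its derivatives. The \emph{tube} of an active packet $P$ of level $j$ is
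$$T_P=\big\{(u,\tau):\ |\tau-\tau_P|\le2Ks_j/a,\ \ |u-u_P-(\tau-\tau_P)S_P|\le2Ks_j\big\}.$$
Whether $P$ is active, which points it covers, and its tube are all determined by the offsets and the amplitudes of levels less than $j$.

\begin{lemma}\label{sens}
Let $P$ be a packet of level $j$. Then $\partial G(w)/\partial\xi_P=0$ unless $P$ is active and $w\in T_P$. In that case
$$\frac{\partial G(w)}{\partial\xi_P}=a\,s_j\,\chi_L(w)\,\big(\beta_P(w)+O(\eps)\big),\qquad0\le\beta_P(w)\le2.$$
For every $w$ and $j$, some packet $P$ of level $j$ covers $w$ and has $\beta_P(w)\ge1/2$.
\end{lemma}

\begin{proof}
First regard the coefficients $\lambda$ in (\ref{comp}) as independent variables. Then $G(w)$ is a function of these variables, and each $\varphi_Q$ is a function of the variables of the levels before that of $Q$. If $Q$ is inactive, then $\varphi_Q$ vanishes near the actual values of the variables. So only active packets need to be considered.

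The composition of $\Phi_{j+1},\dots,\Phi_L$ has $\theta$-derivative $\chi_L/\chi_j$. Hence
\begin{equation}\label{direct}
\frac{\partial G(w)}{\partial\lambda_P}=\frac{\chi_L(w)}{\chi_j(w)}\,m_P(w).
\end{equation}
By (C1) and (\ref{step}), this lies between $0$ and $2as_j\chi_L(w)$. It vanishes unless $P$ covers $w$, and it is at least $as_j\chi_L(w)/2$ for the packet given by (C3).

Now let $Q$ be active, of level $\ell>j$. We claim that $\partial\varphi_Q/\partial\lambda_P=O(1)$, and that this derivative vanishes unless $P$ covers $w_Q$. Let $\Phi$ be the composition of $\Phi_{j+1},\dots,\Phi_{\ell-1}$, so that $\Phi(u,\theta)=\theta$ if $\ell=j+1$. It does not depend on $\lambda_P$. Neither does the number $\theta'=G_j(w_Q)$, which is determined by $\Phi(u_Q,\theta')=\theta_Q$. So, as $\lambda_P$ varies, $\tau_Q$ moves at the rate $-m_P/\chi_j=O(as_j)$, where all functions are evaluated at $w_Q$. By (\ref{inv}) and (\ref{small}), $DG_j(w_Q)$ moves at the rate
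$$Dm_P-\frac{m_P}{\chi_j}\,\partial_\tau DG_j=O(a\chi_j),$$
and this is zero if $P$ does not cover $w_Q$. In the identity
$$DG_{\ell-1}(w_Q)=\partial_\theta\Phi(u_Q,\theta')\,DG_j(w_Q)+\big(\nabla\Phi(u_Q,\theta'),0\big)$$
only $DG_j(w_Q)$ moves, and $\partial_\theta\Phi=\chi_{\ell-1}/\chi_j$. Thus $DG_{\ell-1}(w_Q)$ moves at the rate $O(a\chi_{\ell-1})=O(a\chi_Q)$. The claim follows.

Write $P\to Q$ if $Q$ is active, has a level $\ell>j$, and $P$ covers $w_Q$. In this case (C1) and (\ref{step}) give $|S_Q-S_P|=O((\ell-j)a)$. So every $(u,\tau)\in T_Q$ satisfies
\begin{align*}
|\tau-\tau_P|&\le(Ks_j+2Ks_\ell)/a,\\
|u-u_P-(\tau-\tau_P)S_P|&\le Ks_j+2Ks_\ell\big(1+O(\ell-j)\big).
\end{align*}
We choose $b$ so large that this implies $T_Q\subseteq T_P$ for all $\ell>j$.

Now restore the relations $\lambda_Q=\varphi_Q\xi_Q$. By the chain rule, $\partial G(w)/\partial\xi_P$ is the sum of the terms
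$$\varphi_P\cdot\prod_{\nu=1}^q\Big(\xi_{P_\nu}\frac{\partial\varphi_{P_\nu}}{\partial\lambda_{P_{\nu-1}}}\Big)\cdot\frac{\partial G(w)}{\partial\lambda_{P_q}}$$
over the chains $P=P_0\to P_1\to\dots\to P_q$ in which $P_q$ covers $w$. Such a chain exists only if $w\in T_P$. We define $as_j\chi_L(w)\beta_P(w)$ to be the term with $q=0$. The stated properties of $\beta_P$ follow from (\ref{direct}).

Consider the chains with $q\ge1$ that end at level $j+m$. Their levels can be chosen in $\binom{m-1}{q-1}$ ways. Choosing the packets backwards from $w$, we have $O(1)$ options at each step by (C2). Each factor in the product is $O(\eps)$. So for small $\eps$ these chains contribute
$$O(as_{j+m}\chi_L(w))\sum_{q=1}^m\binom{m-1}{q-1}O(\eps)^q=O(\eps as_j\chi_L(w))\,\Big(\frac3{2b}\Big)^m.$$
Summing over $m\ge1$ completes the proof.
\end{proof}

\subsection{Upper bound}

Fix $r\in X$. Let $\cP_j$ be the set of packets of level $j$ that cover some point $(v,0)$ with $v\in X$ and
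\begin{equation}\label{shell}
5Ks_j\le|v-r|\le5Ks_{j-1}.
\end{equation}
Let $\cP=\cP_1\cup\dots\cup\cP_L$. The set $\cP_j$ is determined by the offsets and the amplitudes of levels less than $j$. By (C1), if a packet $P$ of level $j$ covers $(v,0)$ and $(u,0)\in T_P$, then $|u-v|\le3Ks_j$. Hence
\begin{equation}\label{annulus}
s_j\le|u-r|\le8Ks_{j-1}\qquad\text{whenever }P\in\cP_j\text{ and }(u,0)\in T_P.
\end{equation}

\begin{lemma}\label{cone}
We have $|\cP_j|=O(1)$ for every $j$. The function
$$\delta(v)=\sum_{P\in\cP}\frac{\partial g(v)}{\partial\xi_P}$$
satisfies $\delta(r)=0$, and $\delta(v)\ge\Omega(a)\,\chi(v)\,|v-r|$ for all $v\in X$.
\end{lemma}

\begin{proof}
On the ball $|v-r|\le5Ks_{j-1}$ of $\R^d$, the bound on $D^2G_{j-1}$ in (\ref{inv}) shows first that $\log\chi_{j-1}(v,0)$ varies by $O(a)$, and then that
$$DG_{j-1}(v,0)=DG_{j-1}(r,0)+O(a\chi_{j-1}(r,0)).$$
By (C1), only $O(1)$ types occur in $\cP_j$. For each of them, the $t$-coordinate of $(v,G_{j-1}(v,0))$ has gradient $O(a)$ on the ball. So the points $A(v,G_{j-1}(v,0))$ form a set of diameter $O(s_{j-1}/s_j)=O(1)$. Only $O(1)$ points of $\omega+\Z^{d+1}$ are within $\ell_\infty$-distance $1$ of this set. This proves the first claim.

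By (\ref{annulus}) and Lemma~\ref{sens}, the packets in $\cP_\ell$ contribute nothing to $\delta(v)$ if $s_\ell>|v-r|$. In particular $\delta(r)=0$. Every other $v\in X$ satisfies (\ref{shell}) for some $j\in\{1,\dots,L\}$, and then $\cP_j$ contains a packet with $\beta_P(v,0)\ge1/2$. Therefore
$$8\delta(v)\ge a\chi(v)\Big(\frac{s_j}2-O(\eps)\sum_{s_\ell\le|v-r|}s_\ell\Big)\ge a\chi(v)\,|v-r|\Big(\frac1{10Kb}-O(\eps)\Big).$$
The lemma follows for small $\eps$.
\end{proof}

From here on $\eps$ is fixed, so $1/a=O(\sqrt L)$. For each level $j$, let $\Lambda_j$ be a uniformly shifted copy of the lattice $10Ks_{j-1}\Z^d$, independent of $G$. Put
$$\eta_j(v)=\tfrac14\max\big\{0,\ \mathrm{dist}(v,\Lambda_j)-s_j/4\big\}.$$
Then $g-\eta_j\in\Lip(1/2)$. The law of this vector does not depend on $r$, which will allow us to sum over the requests.

\begin{lemma}\label{upper}
The service cost of Algorithm M at the $i$th request is at most $2\E h_i(g)$. Its transport cost $\mu_i$ satisfies
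$$\mu_i\le O(\sqrt L)\sum_{j=1}^L\E h_i(g-\eta_j)\qquad\text{and}\qquad\mu_i\le O(L)\,c_i(0).$$
\end{lemma}

\begin{proof}
Write $r=r_i$ and $h=h_i$. Since $\E\chi(r)=1$, Jensen's inequality and Lemma~\ref{demand}(b) give
$$c_i(x_i(r))\le\E\big[\chi(r)\,c_i(D_i(g,r))\big]\le2\E h(g).$$

By Lemma~\ref{mass} and (\ref{sign}), no point other than $r$ gains mass. So the algorithm only has to send mass to $r$. Using (\ref{sign}) again, together with Lemma~\ref{cone}, we get
\begin{align*}
\mu_i&\le\E\sum_{v\ne r}|v-r|\,\chi(v)\,\big(-\partial_vh(g)\big)\\
&\le O(\sqrt L)\,\E\sum_{v}\delta(v)\,\big(-\partial_vh(g)\big)
=O(\sqrt L)\,\E\sum_{P\in\cP}\Big(-\frac{\partial h(g)}{\partial\xi_P}\Big).
\end{align*}
Let $\psi_P$ be the logarithmic derivative of the density of $\xi_P$, evaluated at $\xi_P$. It has mean $0$ and variance $40/\eps^2$. The event $P\in\cP$ does not depend on $\xi_P$, and the density vanishes at $0$ and $\eps$. So integration by parts gives
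\begin{equation}\label{parts}
\mu_i\le O(\sqrt L)\,\E\Big[h(g)\sum_{P\in\cP}\psi_P\Big].
\end{equation}

The variables $\mathbf 1_{P\in\cP}\,\psi_P$ are pairwise orthogonal. Indeed, if $Q\ne P$ and the level of $Q$ is at least that of $P$, then $\psi_Q$ is independent of the triple $(\mathbf 1_{P\in\cP},\psi_P,\mathbf 1_{Q\in\cP})$. As $|\cP|=O(L)$, the sum in (\ref{parts}) has second moment $O(L)$. Together with $0\le h(g)\le c_i(0)$, this proves the second bound on $\mu_i$.

For the first bound, let $P\in\cP_j$, and let $g'$ be obtained from $g$ by giving $\xi_P$ any other value in $[0,\eps]$. By Lemma~\ref{sens}, $g'=g$ outside the annulus (\ref{annulus}), and $|g'-g|\le\eps as_j\le s_j/8$ inside it. With probability $\Omega(1)$ the lattice $\Lambda_j$ has a point within $s_j/4$ of $r$. In that case $\eta_j(r)=0$, and $\eta_j\ge s_j/8$ on the annulus. So $g-\eta_j\le g'$, with equality at $r$, and Lemma~\ref{demand}(c) gives $h(g')\le h(g-\eta_j)$. Since $h\ge0$ on $\Lip(1/2)$, we conclude that
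$$\sup_{\xi_P}h(g)\le O(1)\,\E_{\Lambda_j}h(g-\eta_j)\qquad(P\in\cP_j).$$
The left-hand side does not depend on $\xi_P$, and $\E|\psi_P|=O(1)$. Hence, for every packet $P$ of level $j$,
$$\E\big[\mathbf 1_{P\in\cP}\,h(g)\,\psi_P\big]\le O(1)\,\E\big[\mathbf 1_{P\in\cP}\,h(g-\eta_j)\big].$$
Substitute this into (\ref{parts}) and use $|\cP_j|=O(1)$.
\end{proof}

\subsection{Analyzing the optimal cost}

\begin{lemma}\label{lower}
For every fixed $f\in\Lip(3/4)$ we have $\sum_ih_i(f)\le2\opt(\varrho)$.
\end{lemma}

\begin{proof}
Take an offline solution of finite cost that serves request $i$ from the allocation $y_i$. Let $y_0'=x_0$ and $y_i'=y_i+e_{r_i'}-e_{r_i}$, and let $C_i$ be its cost on the first $i$ requests. We claim that
$$W_i(f)\le C_i+\langle f,y_i'\rangle\qquad\text{for all }f\in\R^X.$$
This holds for $i=0$. If it holds for $i-1$, and $p$ is admissible for $f$ in (\ref{rec}), then
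\begin{align*}
W_{i-1}(p)&\le C_{i-1}+\|y_i-y_{i-1}'\|+\langle p,y_i\rangle,\\
c_i^*\big(f(r_i)-p(r_i)\big)&\le c_i(y_i(r_i))+\langle f-p,y_i\rangle.
\end{align*}
Adding these gives $V_i(f)\le C_i+\langle f,y_i\rangle$, and the claim follows.

Let $m$ be the length of $\varrho$. For $f\in\Lip(1)$ we now have
\begin{align*}
\sum_{i=1}^m\big(V_i(f)-W_{i-1}(f)\big)&=W_m(f)-W_0(f)-\sum_{i=1}^m\langle f,y_i'-y_i\rangle\\
&\le C_m+\sum_{i=1}^m\langle f,y_i-y_{i-1}'\rangle\le2C_m.
\end{align*}
Apply this to $f+\zeta$ and take the expectation.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Apply Lemma~\ref{lower} to each value of the random vectors $g$ and $g-\eta_j$. By Lemma~\ref{upper}, the total service cost is at most $4\opt(\varrho)$. The total transport cost is at most
$$O(\sqrt L)\sum_{j=1}^L\E\sum_ih_i(g-\eta_j)\le O(L^{3/2})\,\opt(\varrho).$$
Since $L=O(\log n)$, the theorem follows.
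\end{proof}

We add two remarks.
\begin{enumerate}
\item There is no additive constant, and the bound holds against the fractional optimum.
\item The algorithm is defined by expectations. We make no claim about its running time.
\end{enumerate}

\subsection{Corollaries}

On a line, allocations can be rounded without loss. This is well known (see for instance \cite{CC}), and we include the short argument. As usual, several servers may move at one request, since postponing a move never increases the cost.

\begin{cor}\label{line}
Let $X\subset\R$ be a finite set with nonzero distances in $[1,n]$, for example $X=\{1,\dots,n\}$. For every $k$ there are $O(\log^{3/2}n)$-competitive randomized algorithms on $X$ for the $k$-server problem and for the hard $k$-taxi problem.
\end{cor}

\begin{proof}
Choose $\omega$ uniformly from $[0,1)$, once and for all. When Algorithm M holds the allocation $x$, keep $\lfloor\omega+F_x(u)\rfloor$ servers in $(-\infty,u]$, where $F_x(u)=\sum_{v\le u}x(v)$.

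This places $k$ servers on $X$, and it reproduces the initial configuration. If $x(r)\ge1$, there is a server at $r$. A free carriage changes $F_x$ by an integer-valued function, so it carries exactly one server to the destination. The expected cost of following a move from $x$ to $y$ is
$$\int\E\,\big|\lfloor\omega+F_x(u)\rfloor-\lfloor\omega+F_y(u)\rfloor\big|\,du=\int|F_x(u)-F_y(u)|\,du=\|x-y\|.\qedhere$$
\end{proof}

\begin{cor}\label{double}
Let $X$ be as in Corollary~\ref{line}. There is a randomized algorithm with $2k$ servers on $X$ whose expected cost is $O(\log n)$ times the optimal cost with $k$ servers. Here two online servers start at the position of each offline server.
\end{cor}

\begin{proof}
We feed Algorithm M with finite penalties in place of server requests. If the requested point $r$ already has mass at least $1/2$, we do nothing. Otherwise we issue at $r$ the function $c_i(z)=\alpha_i\max\{0,1-z\}$, where $\alpha_i$ is chosen so that $x_i(r)=1/2$. A $k$-server solution pays no penalties. So the optimum of this allocation instance is at most the $k$-server optimum $\opt(\varrho)$, whatever the numbers $\alpha_i$ are.

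A suitable $\alpha_i$ exists. The function $V_i$ depends continuously on $\alpha_i$ in the supremum norm, and $\zeta$ has a smooth density, so $x_i(r)$ is continuous in $\alpha_i$. For $\alpha_i=0$ the algorithm does not move, by Lemma~\ref{upper}. For large $\alpha_i$ we have $x_i(r)>1/2$, because the service cost never exceeds $4\opt(\varrho)$.

The total service cost is $\sum_i\alpha_i/2\le4\opt(\varrho)$. By the second bound of Lemma~\ref{upper}, the transport cost is at most $O(L)\sum_i\alpha_i=O(L)\opt(\varrho)$. Doubling all masses gives a fractional solution with $2k$ servers. We round it as in Corollary~\ref{line}.
\end{proof}

In the buying model of \cite{CINSW,NG} there are no servers at first, and a new server can be placed at any point for the price $\Delta$. The offline optimum pays the same price.

\begin{cor}\label{buy}
For every $\Delta>0$ there is an $O(\log n)$-competitive randomized algorithm for the buying model on $\{1,\dots,n\}$.
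\end{cor}

\begin{proof}
Cut the integers into segments of $\lceil\Delta\rceil$ consecutive points, with a uniformly random shift, and serve each segment separately. A move of length $y$ leaves its segment with probability at most $y/\Delta$. If it does, replace it by a purchase at its endpoint. This shows that the expected sum of the optima of the segments is at most twice the original optimum.

Fix a segment. Its diameter is at most $\Delta$. Let phase $j\ge1$ consist of the requests in this segment after which its optimum lies in $[2^{j-1}\Delta,2^j\Delta)$. At the first request of the phase, buy $2^{j+1}$ new servers at the requested point, and start the algorithm of Corollary~\ref{double} with $k=2^j$.

At the end of the phase the optimum of the segment uses fewer than $2^j$ servers and moves them by less than $2^j\Delta$ in total. So $k$ offline servers can serve the phase from our starting point at cost at most $2^{j+1}\Delta$. Our expected cost in the phase is therefore $O(2^j\Delta\log n)$. Summing over the nonempty phases gives $O(\log n)$ times the optimum of the segment.
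\end{proof}

\begin{cor}\label{mts}
Let $d$ and $X\subset\R^d$ be as in Theorem~\ref{main}. There are $O(\log^{3/2}n)$-competitive randomized algorithms on $X$ for the $(|X|-1)$-server problem with distinct initial positions, and for metrical task systems.
\end{cor}

\begin{proof}
Run Algorithm M with $k=|X|-1$, and maintain a second allocation $x'\le1$, initially $x_0$. Suppose that M has moved to $x$ in order to serve $r$. Take an optimal transport from $x'$ to $x$ that leaves the mass at $r$ in place. It brings at least $1-x'(r)$ to $r$ from other points, and we carry out exactly this much of it. The distance $\|x'-x\|$ drops by at least the amount paid. So $x'$ moves in total no more than M does.

The vector $1-x'$ is a probability distribution that vanishes at the current request. Let the unique uncovered point follow these distributions through optimal couplings. This gives the server algorithm.

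By \cite[Lemma 19]{BBM}, a $\gamma$-competitive randomized $(|X|-1)$-server algorithm on $X$ yields a $(2\gamma+1)$-competitive randomized algorithm for metrical task systems on $X$.
\end{proof}

The grid $\{1,\dots,n\}^d$ has diameter less than $n\sqrt d$, and changing the norm on $\R^d$ changes all costs by a bounded factor. So Theorem~\ref{main} and Corollary~\ref{mts} also apply to grids with their graph metric.

\section{Further questions}

Our bounds depend on the number of scales in the space. For small $k$ the bound $O(\log^2k)$ of \cite{OAI} remains better, and it is natural to ask whether $O(\log^{3/2}k)$ can be achieved on the whole real line. This seems to require prices that adapt to the current clusters of servers. We have proved upper bounds only. In our construction the exponent $3/2$ arises because each of the $L$ levels may add about $a^2$ to $H_\ell$.

In dimension $d\ge2$ our $k$-server algorithm is fractional, except for $k=|X|-1$. An online rounding with constant loss on grids would give an integral algorithm with ratio $O(\log^{3/2}n)$ for every $k$.

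Finally, the prices were constructed without reference to $k$, and the same prices serve task systems, servers and taxis. Is the randomized $k$-server ratio of every finite metric space at most a constant times the ratio of metrical task systems on that space?

\end{document}
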